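\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pp}{\mathrm{pp}}
\newcommand{\bc}{\mathrm{bc}}
\newcommand{\tF}{\tilde F}

\begin{document}
\title{\bf The communication cost of average quantile regression for bounded heterogeneous data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Average quantile regression (AQR) describes a response by a weighted average of its quantiles, and yields a coherent risk measure when the weight is monotone. We determine how much communication is needed to evaluate it when bounded responses are spread over $K$ sites with arbitrary, unrelated distributions. With an average of $b$ bits per site ($b$ above a constant) and one round, the minimax error has order $K^{-1/2}b^{-2}$ for every nonconstant bounded monotone weight. With interaction the cost depends on the weight. For every bounded monotone weight, we find the number of bits needed for accuracy $\epsilon$ up to a factor $\log^3(1/\epsilon)$. For nonconstant monotone Lipschitz weights the orders are exact: $K^{-1/2}b^{-5/2}$ over point-to-point links, and $K^{-1}b^{-5/2}$ with broadcast when $b\gtrsim\log K$. Two rounds attain both. Thus these weights need polynomially many bits in $1/\epsilon$, while a single expected shortfall needs polylogarithmically many. The ranking reverses when a whole interval of levels is required and the weight is analytic in the level. Minimax rates for sampled data and for pointwise regression on a common design follow.
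\end{abstract}

\section{Introduction}

Many applications of regression concern the tails of a response. Weighted averages of quantiles are a convenient way to describe them. They include expected shortfall, the spectral risk measures of Acerbi (2002), the extremiles of Daouia et al.\ (2019) and the regression targets of Chetverikov et al.\ (2022). Jiang et al.\ (2025) organize such averages into families indexed by a level $\tau$, under the name average quantile regression (AQR). They propose several smooth alternatives to expected shortfall and recommend them for distributed data.

Their distributed estimator uses the fact that a kernel estimate of the conditional distribution function is a weighted sum over sites. However, each summand is a whole function of the response, and AQR is a nonlinear functional of the sum. Averaging local AQR values does not solve the problem when sites differ. For example, if half of the sites observe only zeros and the others only ones, the average is $1/2$ whatever the weight. It is therefore natural to ask how many bits distributed AQR needs, and whether a smooth weight helps or hurts.

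We answer both questions for bounded responses. In one round, all bounded monotone weights other than the mean have the same order of error. With interaction, the cost is governed by a packing property of the variation of the weight. Smooth weights are then more expensive than expected shortfall at a single level, but analytic families of them are cheaper over an interval of levels.

\subsection{AQR on a distributed system}

Let $\F$ be the set of distribution functions of laws on $[0,1]$, viewed as functions on $[0,1)$. There are $K\ge2$ sites and a server that has no data. Site $k$ holds an arbitrary $F_k\in\F$, for instance its empirical distribution or its kernel estimate of $F_k(\cdot|x)$ at a given $x$. The target is the AQR of the pooled law $F=K^{-1}\sum_kF_k$:
\begin{equation}\label{aqr}
\xi(F)=\int_0^1Q_F(s)J(s)\,ds=1-\Theta(F),\qquad \Theta(F)=\int_0^1G\{F(y)\}\,dy .
\end{equation}
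Here $Q_F$ is the quantile function, $J$ is the weight and $G(u)=\int_0^uJ(s)ds$.

\subsubsection{Weight examples}
For $0<\tau<1/2$ and $\alpha=\alpha_\tau=1/(2\tau)-1$, Jiang et al.\ (2025) consider the following weights.

(1) Expected shortfall (ES): $J(s)=\mathrm{I}(s<\tau)/\tau$.

(2) Generalized ES (GES): $J(s)=(1+a)\tau^{-1-a}(\tau-s)_+^a$ with $a>0$.

(3) Generalized extremile (GE): $J(s)=(1+\alpha)(1-s)^\alpha$.

(4) Truncated Cauchy risk measure (TCRM): $J(s)=\alpha/\{(1+\alpha^2s^2)\arctan\alpha\}$.

\subsubsection{Protocols}
A protocol has a fixed but arbitrary number of rounds and may use public random numbers. In each round the server sends a message to each site, and the site replies. A reply depends only on $F_k$, the random numbers and the earlier messages on that link. Every charged message belongs to a prefix-free binary code determined by the random numbers and the earlier messages on its link. We consider three classes.

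(1) \emph{One round}: the server sends nothing, and each site sends one charged message.

(2) \emph{Point-to-point}: messages in both directions are charged.

(3) \emph{Broadcast}: only replies are charged, as if they were posted on a common board.

A protocol has \emph{budget} $b$ if, for every input, the expected number of charged bits is at most $Kb$. The server outputs $\hat\xi$. For $\bullet\in\{1,\pp,\bc\}$ define
\[
e_\bullet(b)=\inf\ \sup_{F_1,\dots,F_K\in\F}\big[\E\{\hat\xi-\xi(F)\}^2\big]^{1/2},
\]
where the infimum is over protocols of the corresponding class with budget $b$. Clearly $e_1\ge e_\pp\ge e_\bc$.

\subsection{Earlier work on distributed data}

Statistical lower bounds under communication constraints, such as those of Zhang et al.\ (2013) and Braverman et al.\ (2016), mainly treat sites that sample one law. So does the distributed quantile regression of Volgushev et al.\ (2019). For arbitrary local data, Huang et al.\ (2011) and Huang and Yi (2017) show that approximating all ranks to accuracy $\epsilon$ costs about $\sqrt K/\epsilon$ in total. This corresponds to an error of about $K^{-1/2}b^{-1}$, which is what a rank summary guarantees when it is inserted in \eqref{aqr}.

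The powers of $b$ in our results have precedents. The power $2$ appears in the sketching of one-dimensional hinge losses (Andoni et al., 2020), and the power $5/2$ in adaptive randomized quadrature of convex functions (Novak and Petras, 1994). For $K=2$ and an affine weight, \eqref{aqr} reduces to a mean distance $\E|Y_1-Y_2|$. This is an instance of the two-party estimation problem of Gopalan et al.\ (2025), and we claim no novelty for the exponents in that case. Our contribution is the characterization for every bounded monotone weight and every $K$, with exact orders for Lipschitz weights and a separation of the three classes of protocols.

The interactive lower bounds are nonlinear, many-party relatives of the gap-Hamming bound (Chakrabarti and Regev, 2012; Hadar et al., 2019). For many-party norm estimation, see Woodruff and Zhang (2012) and Woodruff et al.\ (2026). We prove our bounds directly. The coupling of Marton (1986) produces copies of the inputs about which the server knows nothing. Bessel's inequality then shows that the target remains correlated with a bilinear statistic of these copies.

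\subsection{The structure of the paper}
Section 2 states the communication limits and compares the risk measures. Section 3 describes the one-round and two-round estimators and adds sampling error. Section 4 concludes. The proofs are in the Appendix.

\section{Communication limits of AQR}

Throughout, $b_0$ is a sufficiently large absolute constant. The constants in $\asymp$ and $\lesssim$ may depend on the weight or the family of weights, but not on $K$, $b$, $\epsilon$ or the sample size.

\subsection{One round}
We use the following condition.

\medskip
{\bf C1.} $J$ is a bounded monotone probability density on $[0,1]$.

\begin{remark}
Monotonicity is what makes AQR, with the appropriate sign, a coherent risk measure. The quantities $e_\bullet(b)$ do not change if the $F_k$ must have smooth positive densities. Indeed, $\xi$ is Lipschitz in $L^1$, and a site can replace $F_k$ by such a law arbitrarily close to it.
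\end{remark}

\begin{thm}\label{t1}
Assume {\bf C1}, with $J$ not constant on $(0,1)$. For $b\ge b_0$,
\[
e_1(b)\asymp K^{-1/2}b^{-2}.
\]
The messages that attain the upper bound do not depend on $J$, and the constant in that bound depends only on $\sup J$.
\end{thm}

\subsection{Interaction with a general weight}

Let $\mu=|dJ|$ be the variation of $J$ on $(0,1)$, and write $[u\pm h]=[u-h,u+h]$. For integers $m,K\ge1$ define
\begin{equation}\label{eta}
\eta_K(m)=\sup\ \min_{1\le j\le m}\ h_j\,\mu[u_j\pm h_j].
\end{equation}
The supremum is over all $u_j$ and $h_j>0$ for which the $m$ intervals $[u_j\pm4\sqrt Kh_j]$ are disjoint subsets of $(0,1)$. The product $h\mu[u\pm h]$ measures the departure of $G$ from linearity on $[u\pm h]$. The wider interval is the room that independent sites need in order to move the pooled law by $h$. Put
\[
m_\pp(\epsilon)=\min\Big\{m:\frac{\eta_1(m)}{\sqrt{Km}}\le\epsilon\Big\},\qquad
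m_\bc(\epsilon)=\min\Big\{m:\frac{\eta_K(m)}{\sqrt m}\le\epsilon\Big\},
\]
and let $b_\bullet(\epsilon)=\inf\{b\ge1:e_\bullet(b)\le\epsilon\}$.

\begin{thm}\label{t2}
Assume {\bf C1}. For $\bullet\in\{\pp,\bc\}$, all $K\ge2$ and all $\epsilon\in(0,1/2]$,
\[
c\,m_\bullet(\epsilon)\le b_\bullet(\epsilon)\le C\,m_\bullet(\epsilon)\log^3(1/\epsilon).
\]
Here $c>0$ is absolute and $C$ depends only on $\sup J$.
\end{thm}

Three cases illustrate the theorem. The calculations for (2) and (3) are in Appendix C.

(1) For a finite mixture of expected shortfalls, $\mu$ has finite support and $\eta_K(m)=0$ for large $m$. A budget of order $\log^3(1/\epsilon)$ suffices.

(2) Every weight satisfying {\bf C1} has $m_\pp(\epsilon)\lesssim1+(\epsilon\sqrt K)^{-2/5}$. This order is attained whenever $J'\ne0$ on a set of positive measure, and hence for GES, GE and TCRM.

(3) Suppose that $\mu\neq0$ and $\mu[u\pm h]\asymp h^D$ for $u$ in its support and $h\le1$, as for a Cantor measure of dimension $D$. Then $m_\pp(\epsilon)\asymp1+(\epsilon\sqrt K)^{-2D/(2+3D)}$. Every exponent between $0$ and $2/5$ therefore occurs.

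\subsection{Interaction with a smooth weight}
The logarithmic factor can be removed under the next condition.

\medskip
{\bf C2.} $J$ is Lipschitz and not constant.

\begin{remark}
Condition {\bf C2} holds for GES with $a\ge1$, for GE with $\tau\le1/4$, and for TCRM.
\end{remark}

\begin{thm}\label{t3}
Assume {\bf C1} and {\bf C2}. Then

(i) $e_\pp(b)\asymp K^{-1/2}b^{-5/2}$ for $b\ge b_0$;

(ii) $e_\bc(b)\asymp K^{-1}b^{-5/2}$ for $b\ge b_0\log_2K$.

\noindent The lower bounds allow any number of rounds. The upper bounds use two rounds, and in the second round each site returns a single number.
\end{thm}

\subsection{Comparing risk measures across levels}

AQR is often reported as a curve $\tau\mapsto\xi_\tau$. Let $\T$ be a compact interval of positive length. Define $e_\bullet^\T(b)$ like $e_\bullet(b)$, except that one run of the protocol must give $\hat\xi_\tau$ for all $\tau\in\T$, and the root mean squared error is also maximized over $\tau$.

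\medskip
{\bf C3.} The weights $J_\tau$, $\tau\in\T$, satisfy {\bf C1} and {\bf C2} with a common Lipschitz constant. The functions $\tau\mapsto J_\tau(s)$, $s\in[0,1]$, extend to uniformly bounded holomorphic functions on a fixed complex neighbourhood of $\T$.

\begin{remark}
Condition {\bf C3} holds for GE when $\T\subset(0,1/4]$ and for TCRM when $\T\subset(0,1/2)$.
\end{remark}

\begin{thm}\label{t4}
(i) For the ES family with $\T\subset(0,1/2)$ and $b\ge b_0$, we have $e^\T_\bullet(b)\asymp K^{-1/2}b^{-2}$ in all three classes.

(ii) Under {\bf C3} there is $b_1$, depending on the family, such that for $b\ge b_1\log_2^2K$,
\[
e_1^\T(b)\asymp K^{-1/2}b^{-2},\qquad e_\pp^\T(b)\asymp K^{-1/2}b^{-5/2},\qquad e_\bc^\T(b)\asymp K^{-1}b^{-5/2}.
\]
\end{thm}

Table 1 collects the results. Interaction makes one expected shortfall very cheap, but it does not improve the order for the ES curve. For GE and TCRM, the whole curve has the same order of error as a single level.

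\begin{table}[ht]
\centering\footnotesize
\caption{Order of the minimax error, under the conditions of Theorems \ref{t1}--\ref{t4}.}
\medskip
\begin{tabular}{l|ccc}
\hline
Target&One round&Point-to-point&Broadcast\\
\hline
ES, one level&$K^{-1/2}b^{-2}$&at most $e^{-cb^{1/3}}$&at most $e^{-cb^{1/3}}$\\
ES, interval of levels&$K^{-1/2}b^{-2}$&$K^{-1/2}b^{-2}$&$K^{-1/2}b^{-2}$\\
GES, GE, TCRM, one level&$K^{-1/2}b^{-2}$&$K^{-1/2}b^{-5/2}$&$K^{-1}b^{-5/2}$\\
GE, TCRM, interval of levels&$K^{-1/2}b^{-2}$&$K^{-1/2}b^{-5/2}$&$K^{-1}b^{-5/2}$\\
\hline
\end{tabular}
\end{table}

\section{Estimation of AQR}

We take $J$ right-continuous on $(0,1)$, extend it to $\mathbb R$ by its limits at $0$ and $1$, and extend $G$ accordingly. Unlabelled integrals are over $y\in[0,1)$. To \emph{round a number with step $d$} means to replace it at random by one of the two adjacent multiples of $d$, without bias. All roundings are independent. This device is common in gradient compression (Alistarh et al., 2017).

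\subsection{The one-round estimator}

For a dyadic interval $I$ of length $2^{-j}$, $j\ge0$, let $\psi_I$ equal $-1$ on its left half, $1$ on its right half and $0$ elsewhere. Then
\[
F_k=\int F_k+\sum_Ic_{k,I}\psi_I,\qquad c_{k,I}=|I|^{-1}\int F_k\psi_I .
\]
Monotonicity gives $c_{k,I}\ge0$ and $\sum_{|I|=2^{-j}}c_{k,I}\le1$. Let $m$ be a power of two and set
\begin{equation}\label{steps}
d_j=\begin{cases}m^{-1}(2^j/m)^2,&2^j\le m,\\ m^{-1}(2^j/m)^{1/4},&2^j>m.\end{cases}
\end{equation}
The \emph{sketch} $\tF_k$ is obtained by rounding $\int F_k$ with step $d_0$ and the coefficients of level $j$ with step $d_j$. It takes $O(m)$ bits on average. The server forms $\tF=K^{-1}\sum_k\tF_k$ and
\begin{equation}\label{est1}
\hat\Theta_1=J(0)\int\tF+\int_{(0,1)}\max_{0\le t\le1}\int_t^1\{\tF(y)-s\}\,dy\;dJ(s).
\end{equation}
With $F$ in place of $\tF$, the inner maximum is $\int(F-s)_+$ and the right side is $\Theta(F)$. This is a form of the variational representation of Rockafellar and Uryasev (2000).

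\subsection{The two-round estimator}

Put $R(u,v)=G(v)-G(u)-J(u)(v-u)$. For any pilot function $\tF$,
\begin{equation}\label{expand}
\Theta(F)=\int\{G(\tF)-J(\tF)\tF\}+\int J(\tF)F+\int R(\tF,F).
\end{equation}
The server knows the first term. The second is linear in $F$, and the third is small enough to be estimated by Monte Carlo.

\emph{First round.} Each site sends two independent sketches, whose averages over sites are $\tF$ and $\tF'$. For $i\ge0$, let $V_i(y)$ be $\tF(y)$ plus the average over $k$ of $F_k(y)-\tF_k(y)$, each rounded with step $2^{-i}/m$. Let $V_{-1}=\tF$. Draw independent public variables $y_l$ and $i_l$, $l\le m$, with $y_l$ uniform and $\mathrm P(i_l=i)=2^{-i-1}$ for $i\ge0$. The sites send the rounded values needed for
\[
\hat R=\frac1m\sum_{l=1}^m2^{i_l+1}\big[R\{\tF(y_l),V_{i_l}(y_l)\}-R\{\tF(y_l),V_{i_l-1}(y_l)\}\big].
\]
The random precision removes the bias of rounding, as in Rhee and Glynn (2015).

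\emph{Second round.} The server sends a function $F^\circ$. With broadcast, $F^\circ=\tF$. Over point-to-point links, $F^\circ$ is a sketch of the $L^2$ projection of $\tF$ onto $\F$. Site $k$ returns $\int J(F^\circ)F_k$ rounded with step $2^{-m}\sup|J|$, and $\hat A$ is the average reply. The estimator is
\begin{equation}\label{est2}
\hat\Theta_2=\int\{G(\tF)-J(\tF)\tF\}+\hat A+\int\{J(\tF)-J(F^\circ)\}\tF'+\hat R .
\end{equation}

\subsection{Sampled data and regression}

We consider two models with independent responses in $[0,1]$.

\medskip
{\bf M1.} Site $k$ has $N$ observations from an arbitrary $F_k\in\F$. The target is $\xi(F)$, and $n=KN$.

{\bf M2.} Site $k$ has one response from $F_k(\cdot|x_i)$ at each $x_i=i/N$, $|i|\le N$. The conditional laws are arbitrary subject to $|\partial_x^2F_k(y|x)|\le1$. The target is the AQR of $K^{-1}\sum_kF_k(\cdot|0)$. Here $n=K(2N+1)$ and $K\le N^4$.

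\begin{thm}\label{t5}
Assume {\bf C1}. In each class of protocols, the minimax root mean squared error with budget $b$ has order
\[
n^{-1/2}+e_\bullet(b)\quad\text{in {\bf M1}},\qquad n^{-2/5}+e_\bullet(b)\quad\text{in {\bf M2}}.
\]
\end{thm}

For example, take {\bf M1}, assume {\bf C2} as well, and let $b$ lie in the ranges of Theorems \ref{t1} and \ref{t3}. The root-$n$ rate is then attainable if and only if $b\gtrsim N^{1/4}$ in one round, $b\gtrsim N^{1/5}$ over point-to-point links, and $b\gtrsim(N/K)^{1/5}$ with broadcast.

\section{Conclusion}

For bounded heterogeneous data, the interactive cost of coherent AQR with a bounded weight is determined by \eqref{eta}, up to a logarithmic factor. For nonconstant Lipschitz weights, a second round reduces the error by a factor of order $\sqrt b$, broadcast reduces it by a further $\sqrt K$, and additional rounds do not change the order.

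The results are worst-case over the local distributions, so similar sites may need less communication. We have not treated unbounded responses, estimation of a single-index direction, or global loss in the covariate. We also do not know the correct logarithmic factor in Theorem \ref{t2}.

\appendix

\section{Upper bounds}

Replacing $G$ by $-G$ if necessary, we assume in Appendices A and B that $J$ is nondecreasing, so that $\mu=dJ$. The normalization of $J$ is not used there. We write $\|\cdot\|_p$ for the norm of $L^p(\mathrm P\times dy)$. Independent centred variables $\zeta_k$ satisfy
\begin{equation}\label{four}
\E\Big(K^{-1}\sum_k\zeta_k\Big)^4\le3K^{-3}\sum_k\E\zeta_k^4 .
\end{equation}

\begin{lem}\label{sketch}
There is an absolute constant $C$ such that

(i) a sketch has a prefix-free encoding of expected length at most $Cm$;

(ii) $\|\tF_k-F_k\|_4\le C/m$ and $\|\tF-F\|_4\le C/(m\sqrt K)$;

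(iii) $\E\{\int H(\tF-F)\}^2\le m^{-3}K^{-1}\int H^2$ for every fixed $H\in L^2$.
\end{lem}

\begin{proof}
(i) Level $j$ is described by $2^j$ nonnegative integers. Their sum $n_j$ has $\E n_j\le1/d_j$. Let $j_0=\log_2m$. The last nonzero level is at most $j_0+\sum_{i\ge1}i\,n_{j_0+i}$, which has mean $O(m)$. We send this level in unary. We then send the rounded mean and the totals $n_j$ up to that level, using $C\{1+\log(1+t)\}$ bits for an integer $t$. The expected cost is $O(m)$, because $\sum_j\log(1+1/d_j)=O(m)$.

Given $n_j$, level $j$ has at most $\binom{n_j+2^j}{n_j}$ possible values. The logarithm of this number is at most
\[
n_j\log(1+2^j/n_j)+2^j\log(1+n_j/2^j),
\]
which is concave and increasing in $n_j$. By Jensen's inequality and \eqref{steps}, its mean is at most $Cm(1+|j-j_0|)2^{-|j-j_0|/4}$. These bounds sum to $O(m)$.

(ii) The rounding error $\varepsilon_{k,I}$ at level $j$ satisfies
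\begin{equation}\label{round}
|\varepsilon_{k,I}|\le d_j,\qquad \E\varepsilon_{k,I}^2\le d_j\min(d_j,c_{k,I}).
\end{equation}
The functions $\psi_I$ of one level have disjoint supports. Hence level $j$ contributes at most $\min\{d_j,(d_j^32^{-j})^{1/4}\}\le m^{-1}2^{-|j-j_0|/16}$ to $\|\tF_k-F_k\|_4$, and the mean contributes at most $d_0$. Sum over $j$ and apply \eqref{four}.

(iii) By independence, the left side is at most $K^{-1}\{d_0^2(\int H)^2+\sum_Id_j^2(\int H\psi_I)^2\}$. Now use $d_j^22^{-j}\le m^{-3}$ and Parseval's identity.
\end{proof}

In A.1 and A.2 the protocols use $O(m)$ expected bits per site. We take $m$ to be the largest power of two that the budget allows, so that $m\asymp b$.

\subsection{Theorem \ref{t1}}

Fix $s$. Put $M(t)=\int_t^1(F-s)$, $Z(t)=\int_t^1(\tF-F)$ and $w_j=d_j2^{-j}$. By \eqref{steps}, $w_j\le m^{-2}2^{-3|j-j_0|/4}$. The function $t\mapsto\int_t^1\psi_I$ is supported on $I$ and bounded by $|I|$. Thus \eqref{round} gives $\sup|Z|\le\zeta:=Cm^{-2}$ surely.

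Since $M$ is concave, $S=\{t:M(t)\ge\max M-2\zeta\}$ is an interval. It contains every maximizer of $M+Z$, and so
\[
|\max(M+Z)-\max M|\le\sup_S|Z| .
\]

Let $c_I$ and $\varepsilon_I$ be the averages over $k$ of $c_{k,I}$ and $\varepsilon_{k,I}$. Then $\E\varepsilon_I^2\le d_j\min(d_j,c_I)/K$. Consider the intervals $I\subset S$ of level $j$. The number $|I|c_I$ is the integral of $F-s$ over the right half of $I$ minus that over the left half. These half-interval integrals increase from left to right, so $\sum_{I\subset S}|I|c_I$ is at most the last one minus the first. Each of these two is a difference of values of $M$ on $S$. Therefore $\sum_{I\subset S}|I|c_I\le4\zeta$.

At most two further intervals of level $j$ have interiors that meet $S$. The supremum over $S$ of the level-$j$ part of $Z$ consequently has second moment at most
\[
\sum_{I:\ \mathrm{int}(I)\cap S\neq\emptyset}|I|^2\,\E\varepsilon_I^2\le(4\zeta w_j+2w_j^2)/K .
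\]
The rounded means contribute at most $d_0/\sqrt K$ in root mean square. Summing square roots over $j$ gives $(\E\sup_SZ^2)^{1/2}\le Cm^{-2}K^{-1/2}$, uniformly in $s$. Minkowski's inequality in \eqref{est1} proves the upper bound, with a constant proportional to $|J(0)|+\mu(0,1)$. \qed

\subsection{Theorem \ref{t3}}

A rounded value of precision $i$ at $y$ costs at most $C\{1+i+m|F_k(y)-\tF_k(y)|\}$ bits. By Lemma \ref{sketch}(ii) this has bounded mean at $(y_l,i_l)$. The protocol of Section 3.2 thus uses $O(m)$ expected charged bits per site. By \eqref{expand} and \eqref{est2},
\[
\hat\Theta_2-\Theta(F)=\Big\{\hat A-\int J(F^\circ)F\Big\}+\int\{J(\tF)-J(F^\circ)\}(\tF'-F)+\Big\{\hat R-\int R(\tF,F)\Big\}.
\]

The first term has root mean square at most $C2^{-m}K^{-1/2}$. This is always $O(K^{-1/2}m^{-5/2})$, and it is $O(K^{-1}m^{-5/2})$ when $m\ge\log_2K$.

The second term vanishes with broadcast. In the point-to-point case, the projection of $\tF$ is at least as close to $\tF$ as $F$ is. Lemma \ref{sketch}(ii) then gives $\|F^\circ-\tF\|_2\le C/m$. Since $\tF'$ is independent of $(\tF,F^\circ)$ and $J$ is Lipschitz, Lemma \ref{sketch}(iii) bounds this term by $CK^{-1/2}m^{-5/2}$ in root mean square.

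For the third term, condition on the sketches $\tF_k$. The summands of $\hat R$ are then independent. Each has mean $\int R(\tF,F)$ by telescoping, because $R(\tF,V_{-1})=0$ and $|V_i-F|\le2^{-i}/m$ for $i\ge0$. Let $\sigma=1/(m\sqrt K)$. By \eqref{four} and Lemma \ref{sketch}(ii), $\|V_i-F\|_4\le C2^{-i}\sigma$ for $i\ge-1$. Moreover,
\[
|R(u,v)-R(u,v')|\le C(|v-u|+|v'-u|)\,|v-v'| .
\]
By H\"older's inequality, the unconditional second moment of a summand is at most $C\sum_{i\ge0}2^i4^{-i}\sigma^4\le C\sigma^4$. The third term therefore has root mean square at most $C\sigma^2/\sqrt m=CK^{-1}m^{-5/2}$. \qed

\subsection{Theorem \ref{t2}}

Let $m,r\ge1$ be integers. We construct protocols with budget $O(mr^3)$ whose errors are at most
\begin{equation}\label{genup}
C\Big\{\frac{\eta_K(m)}{\sqrt m}+2^{-r}\Big\}\ \text{(broadcast)},\qquad
C\Big\{\frac{\eta_1(m)}{\sqrt{Km}}+2^{-r}\Big\}\ \text{(point-to-point)}.
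\end{equation}
Since $\eta_K$ is nonincreasing, the upper bound follows by taking for $m$ a constant multiple of $m_\bullet(\epsilon)$, and $r=\log_2(1/\epsilon)+O(1)$. Set $(L,\eta)=(4\sqrt K,\eta_K(m))$ for broadcast and $(L,\eta)=(4,\eta_1(m))$ for point-to-point links.

\emph{Step 1: a partition of the probability scale.} Among the intervals $[u\pm Lh]\subset(0,1)$ with $h\mu[u\pm h]>\eta$, no $m$ are pairwise disjoint. Hence some $m-1$ points meet all of them. For a finite subfamily this follows by repeatedly choosing the leftmost right endpoint of the intervals not yet met. The general case follows by compactness of $[0,1]^{m-1}$. Let $\mathcal Z$ consist of these points together with $0$ and $1$. Then
\begin{equation}\label{pierce}
h\mu[u\pm h]\le\eta\qquad\text{whenever }u\in[0,1]\text{ and }Lh<\mathrm{dist}(u,\mathcal Z).
\end{equation}
Bisect $[0,1]$ repeatedly, stopping at an interval $\Lambda$ when $4|\Lambda|<\mathrm{dist}(\Lambda,\mathcal Z)$ or $|\Lambda|=2^{-r}$. In each generation $O(m)$ intervals are split, so the final partition has $O(mr)$ members.

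\emph{Step 2: locating the blocks.} Each site replaces $F_k(y)$ by $2^{-r}\lfloor2^rF_k(2^{-r}\lfloor2^ry\rfloor)\rfloor$. This changes $\Theta(F)$ by $O(2^{-r})$, and we keep the notation $F_k$ and $F$. The server can now learn any value $F(y)$ exactly with $O(r)$ bits per site. By bisection in $y$, it finds the endpoints of all blocks $B_\Lambda=\{y:F(y)\in\Lambda\}$, and it announces them. This costs $O(mr^3)$ bits per site.

\emph{Step 3: a pilot.} On $B_\Lambda$, site $k$ sends the step function $\tF_k=g\lfloor F_k/g+\omega_k\rfloor$, where $g=|\Lambda|/r$ and the $\omega_k$ are independent and uniform on $[0,1)$. By monotonicity, the oscillations of the $F_k$ on $B_\Lambda$ sum to at most $K|\Lambda|$. These step functions therefore have at most $K(r+2)$ pieces in total, each costing $O(r)$ bits. Over all blocks the cost is $O(Kmr^3)$.

Let $\tF=K^{-1}\sum_k\tF_k$. For $y\in B_\Lambda$, the errors $\tF_k(y)-F_k(y)$ are independent and centred, and each lies in an interval of length $g$. Hoeffding's inequality gives
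\begin{equation}\label{hoef}
\mathrm P\big\{|\tF(y)-F(y)|>|\Lambda|/\sqrt K\big\}\le2e^{-2r^2}\le2\cdot4^{-r}.
\end{equation}

\emph{Step 4: the remainder in \eqref{expand}.} If $|\tF-F|\le h$ at a point, then $|R(\tF,F)|\le h\mu[F\pm h]$ there. In particular $R(\tF,F)$ is bounded, and it is $O(2^{-r})$ on blocks with $|\Lambda|=2^{-r}$. On the other blocks, and outside the event in \eqref{hoef}, it is at most $\eta'$, where $\eta'=\eta$ for broadcast and $\eta'=\eta/\sqrt K$ for point-to-point links. To see this, apply \eqref{pierce} with $h=|\Lambda|/\sqrt K$ and with $h=|\Lambda|$, respectively. Hence $\|R(\tF,F)\|_2\le\eta'+C2^{-r}$. The server learns $F$ at $m$ independent uniform points and averages $R(\tF,F)$ over them. The error is at most $(\eta'+C2^{-r})/\sqrt m$.

\emph{Step 5: the linear term in \eqref{expand}.} With broadcast, each site learns $\tF$ and returns $\int J(\tF)F_k$ to accuracy $O(2^{-r})$.

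Over point-to-point links, let $H=J(\inf\Lambda)$ on $B_\Lambda$. All sites know $H$, and they return $\int HF_k$ to accuracy $O(2^{-r})$. The only part of $\int J(\tF)F$ still unknown is
\[
K^{-1}\sum_k\int\{J(\tF)-H\}(F_k-\tF_k).
\]
On $B_\Lambda$ each integrand has modulus at most $|\Lambda|\mu[F\pm|\Lambda|]\le\eta+C2^{-r}$. The server estimates the $k$th integral by asking for $F_k$ at $m$ uniform points, chosen independently for different sites. The error of the average is at most $(\eta+C2^{-r})/\sqrt{Km}$. This proves \eqref{genup}. \qed

\section{Lower bounds}

Consider a protocol with budget $b\ge1$. Put
\[
q=\lfloor K/2\rfloor\ge K/3,\qquad m=\lceil C_0b\rceil,\qquad\delta=\{3b/(2m)\}^{1/2}.
\]
The absolute constant $C_0$ is chosen so large that $\delta$ is as small as required below. Let $\Pi_k$ consist of the public random numbers and the messages on link $k$, and let $\Pi=(\Pi_1,\dots,\Pi_K)$. The inputs will be random, and we use three standard facts.

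(F1) The mutual information between the inputs and $\Pi$ is at most $Kb$. For a point-to-point protocol, the mutual information between the inputs and $\Pi_k$ is at most the expected number of bits on link $k$. Both statements hold because entropy is at most the expected length of a prefix-free code.

(F2) The inputs that produce a given $\Pi$ form a product set, whose $k$th factor depends only on $\Pi_k$. The inputs that produce a given $\Pi_k$ form the product of this factor with a set of inputs for the other sites. This follows by induction over the messages.

(F3) For any law $P$ on $\{\pm1\}^m$, there is a coupling with the uniform law $P_0$ whose expected Hamming distance is at most $\{m\,\mathrm{KL}(P\|P_0)/2\}^{1/2}$ (Marton, 1986). Suppose that $x$ is uniform and has mutual information at most $\beta$ with $M$. Applying the coupling given $M$, we can generate from $(x,M)$ and fresh randomness a vector $x^0$ that is uniform given $M$. By Jensen's inequality it differs from $x$ in at most $(m\beta/2)^{1/2}$ coordinates on average.

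\begin{lem}\label{sum}
Suppose that each site either has a fixed input or has an input determined by $x_k\in\{\pm1\}^m$, where the $x_k$ are independent and uniform. There are vectors $x_k^0$ such that, given $\Pi$, the pairs $(x_k,x_k^0)$ are independent and each $x_k^0$ is uniform, and the following holds. For any set $A$ of $q$ sites with random inputs, the vectors $U=q^{-1/2}\sum_Ax_k$ and $U^0=q^{-1/2}\sum_Ax_k^0$ satisfy
\[
\E|U-U^0|^2\le8\delta m,\qquad\sum_{j=1}^m\E\Var(U_j|\Pi)\ge(1-4\delta)m .
\]
\end{lem}

\begin{proof}
By (F2), the $x_k$ are independent given $\Pi$. Apply (F3) to each of them with $M=\Pi$. Because the $x_k$ are independent, their mutual informations with $\Pi$ sum to at most $Kb\le3qb$. Hence $q^{-1}\sum_A\E|x_k-x_k^0|^2\le4\delta m$.

Conditional independence and two uses of the law of total variance give
\[
\E|\E(U|\Pi)|^2=m-\sum_j\E\Var(U_j|\Pi)=q^{-1}\sum_A\E|\E(x_k|\Pi)|^2 .
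\]
The right side is at most $4\delta m$, since $\E(x_k|\Pi)=\E(x_k-x_k^0|\Pi)$. This proves the second claim. Conditional independence also gives $\sum_j\E\Var(U_j-U_j^0|\Pi)\le4\delta m$. Adding the two bounds, and using $\E(U^0|\Pi)=0$, proves the first.
\end{proof}

\begin{lem}\label{bessel}
Let $\mathcal B$ be a bilinear form of norm at most $C_1$ on a Hilbert space. For a random vector $X$ in that space write $[X]=(\E\|X\|^2)^{1/2}$. Suppose that, given $M$, the triples $(X,X^0,f)$ and $(Y,Y^0,g)$ are independent, and that $f=(f_j)_{j\le m}$ and $g=(g_j)_{j\le m}$ are orthonormal systems of real random variables. Then $W=\sum_jf_jg_j$ satisfies
\[
\big|\E W\mathcal B(X,Y)-\E W\mathcal B(X^0,Y^0)\big|\le C_1\big([X-X^0][Y]+[X^0][Y-Y^0]\big).
\]
\end{lem}

\begin{proof}
We have $\E\{W\mathcal B(X,Y)|M\}=\sum_j\mathcal B\{\E(f_jX|M),\E(g_jY|M)\}$. Bessel's inequality gives $\sum_j\|\E(f_jX|M)\|^2\le\E(\|X\|^2|M)$, and likewise for $Y$. By the Cauchy--Schwarz inequality, $|\E W\mathcal B(X,Y)|\le C_1[X][Y]$. Apply this bound to $(X-X^0,Y)$ and to $(X^0,Y-Y^0)$.
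\end{proof}

\subsection{Theorem \ref{t1}}

Choose $u$ and $h$ with $p=\mu[u\pm h]>0$ and $[u\pm4h]\subset(0,1)$. Divide $[0,1)$ into $m$ equal cells. On cell $j$, the sites in a set $A$ of size $q$ hold
\begin{equation}\label{stair}
F_k=u+h(2j-1+x_{kj})/(2m),
\end{equation}
where the $x_{kj}$ are independent uniform signs. In configuration $i\in\{0,\dots,m\}$, every other site holds $u-4h$ on the first $i$ cells and $u+4h$ on the rest. Let $\Theta^{(i)}$ be the corresponding target, and let $\beta=1-q/K\ge1/2$. Then
\[
\Theta^{(j-1)}-\Theta^{(j)}=\frac{G(u+v_j+4h\beta)-G(u+v_j-4h\beta)}m,\qquad v_j=\frac{h\{q(2j-1)+\sqrt qU_j\}}{2mK}.
\]
Since $v_j\in[0,h/2]$, this is a function of $U_j$ with slope at least $\lambda=ph\sqrt q/(2m^2K)$.

In a one-round protocol, the messages from $A$ do not depend on $i$. The outputs for all configurations are therefore functions of the transcript $\Pi$ of configuration $0$. If the protocol has worst-case error $e$, then
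\[
4e^2\ge\E\Var(\Theta^{(j-1)}-\Theta^{(j)}|\Pi)\ge\lambda^2\,\E\Var(U_j|\Pi).
\]
The last step uses that a variance is half the mean squared difference of two independent copies. Averaging over $j$ and applying Lemma \ref{sum} gives $e\gtrsim K^{-1/2}m^{-2}$. \qed

\subsection{Theorem \ref{t2}}

We prove that, with an absolute constant $c>0$,
\begin{equation}\label{genlow}
e_\bc(b)\ge c\,\frac{\eta_K(m)}{\sqrt m},\qquad e_\pp(b)\ge c\,\frac{\eta_1(m)}{\sqrt{Km}} .
\end{equation}
Since $\eta_K$ is nonincreasing, $e_\bullet(b)\le\epsilon$ then implies $m_\bullet(\epsilon)\le\lceil c^{-2}\rceil m=O(b)$, as required. Define $(L,\eta)$ as in A.3. We may assume $\eta>0$.

\emph{Construction of the inputs.} Choose disjoint intervals $I_1<\dots<I_m$ from a system that gives at least $\eta/2$ in \eqref{eta}. Among all pairs $(u,h)$ with $[u\pm Lh]\subset I_j$, choose $(u_j,h_j)$ for which $h\mu[u\pm h]$ is at least half its supremum. Put $p_j=\mu[u_j\pm h_j]$, so that $h_jp_j\ge\eta/4$.

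If $|v-u_j|\le Lh_j/2$, then $(v,h_j/2)$ is one of the competing pairs, and hence $\mu[v\pm h_j/2]\le4p_j$. Consider the convex function $\phi_j(t)=G(u_j+h_jt)/(h_jp_j)$. Its second derivative is a measure $\nu_j$ with
\begin{equation}\label{nu}
\nu_j[-1,1]=1,\qquad\nu_j[t\pm1/2]\le4\quad\text{for }|t|\le L/2 .
\end{equation}

Starting from $0$, lay out consecutive cells of lengths $\eta/(4mh_jp_j)\le1/m$. Given numbers $|t_{kj}|\le L$, let $F_k=u_j+h_jt_{kj}$ on cell $j$, and let $F_k=1$ after the last cell. Then $F_k\in\F$ and
\begin{equation}\label{target}
\Theta(F)=\text{constant}+\frac\eta{4m}T,\qquad T=\sum_{j=1}^m\phi_j\Big(K^{-1}\sum_kt_{kj}\Big).
\end{equation}
It remains to bound from below the error of an estimator $\hat T$ that is a function of $\Pi$.

\medskip
\emph{Broadcast.} Take disjoint sets $A$ and $A'$ of $q$ sites each. Let $t_{kj}=Kq^{-1/2}x_{kj}$ on $A\cup A'$, with independent uniform signs, and let $t_{kj}=0$ for any remaining site. Note that $Kq^{-1/2}\le\sqrt{3K}\le L$. Let $(U,U^0)$ and $(V,V^0)$ be given by Lemma \ref{sum} for $A$ and $A'$. Then $T=\sum_j\phi_j(U_j+V_j)$. The statistic $W=\sum_jU_j^0V_j^0$ satisfies $\E(W|\Pi)=0$ and $\E W^2=m$.

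Let $\chi_u$ be $\mathrm{sign}(u)$ times the indicator of the interval between $0$ and $u$. For $|u|,|v|\le\sqrt q$,
\begin{equation}\label{bilin}
\phi_j(u+v)=\phi_j(u)+\phi_j(v)-\phi_j(0)+\mathcal B_j(\chi_u,\chi_v),\qquad
\mathcal B_j(\chi,\chi')=\int_{[-L/2,L/2]}(\chi*\chi')\,d\nu_j .
\end{equation}
For smooth $\phi_j$, this is the double integral of $\phi_j''(s+s')$. The general case follows by smoothing, because $\chi_u*\chi_v$ is continuous and supported in $(-L/2,L/2)$.

Let $\rho(s)=1+|s|$ and $\|\chi\|^2=\int_{\mathbb R}\chi^2\rho^2ds$. Write the integrand of the convolution as
\[
\frac{\chi(s)\rho(s)}{\rho(t-s)}\cdot\frac{\chi'(t-s)\rho(t-s)}{\rho(s)} .
\]
The Cauchy--Schwarz inequality and \eqref{nu} give
\[
|\mathcal B_j(\chi,\chi')|\le\|\chi\|\,\|\chi'\|\,\sup_s\int_{[-L/2,L/2]}\rho(t-s)^{-2}\nu_j(dt)\le C\|\chi\|\,\|\chi'\| .
\]
Thus $\mathcal B=\sum_j\mathcal B_j$ has norm at most $C$ on the direct sum of $m$ copies of this space.

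Let $X=(\chi_{U_j})_j$ and $Y=(\chi_{V_j})_j$, and define $X^0,Y^0$ from $U^0,V^0$ in the same way. Unconditionally, every coordinate of $U,U^0,V,V^0$ is a normalized sum of independent signs, with fourth moment at most $3$. Hence $[X^0],[Y]\le C\sqrt m$. By Lemma \ref{sum} and the Cauchy--Schwarz inequality,
\[
[X-X^0]^2\le\sum_j\E\big\{|U_j-U_j^0|(1+|U_j|+|U_j^0|)^2\big\}\le C\sqrt\delta\,m,
\]
and the same bound holds for $[Y-Y^0]^2$.

The coordinates of $U^0$ and $V^0$ are independent and centred, so $\E W\mathcal B(X^0,Y^0)=\sum_j\mathcal B_j(\kappa,\kappa)$. Here, for almost every $s$,
\[
\kappa(s)=\E\{U_1^0\chi_{U_1^0}(s)\}=\tfrac12\E\{|U_1^0|\,\mathrm I(|U_1^0|>|s|)\}\ge0 .
\]
The Paley--Zygmund inequality gives $\mathrm P(|U_1^0|>3/4)\ge(7/16)^2/3$. Hence $\kappa$ is bounded below on $[-3/4,3/4]$, and $\kappa*\kappa\ge c_1$ on $[-1,1]$ for an absolute constant $c_1>0$. By \eqref{nu}, $\mathcal B_j(\kappa,\kappa)\ge c_1$.

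Given $\Pi$, the pairs $(U,U^0)$ and $(V,V^0)$ are independent, and $U^0,V^0$ are centred. The first three terms of \eqref{bilin} therefore contribute nothing to $\E WT$. Lemma \ref{bessel}, with $M=\Pi$, $f=U^0$ and $g=V^0$, yields
\[
\E W(T-\hat T)=\E W\mathcal B(X,Y)\ge c_1m-C\delta^{1/4}m\ge c_1m/2 .
\]
Since $\E W^2=m$, we get $\E(T-\hat T)^2\ge c_1^2m/4$. With \eqref{target}, this proves the first bound in \eqref{genlow}.

\medskip
\emph{Point-to-point links.} Now $L=4$, and \eqref{nu} gives $\nu_j[-2,2]\le16$. Let $\theta=1/512$. By averaging over $\lambda\in[5/4,7/4]$, we can choose $\lambda_j$ in this interval with
\begin{equation}\label{flat}
\nu_j[\lambda_j\pm\theta]+\nu_j[-\lambda_j\pm\theta]\le64\theta .
\end{equation}
Let $A$ be a set of $q$ sites. Let $z$ and $x_k$, $k\in A$, be independent uniform sign vectors. Put $t_{kj}=\theta x_{kj}$ for $k\in A$, and $t_{kj}=K\lambda_jz_j/(K-q)$ for every other site. Then $|t_{kj}|\le4$ and
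\[
T=\sum_j\phi_j\Big(\lambda_jz_j+\frac\theta K\sum_{k\in A}x_{kj}\Big).
\]

Let $\beta_k$ be the expected number of bits on link $k$, and put $\delta_k=\{\beta_k/(2m)\}^{1/2}$. By concavity, $q^{-1}\sum_A\sqrt{\delta_k}\le\sqrt\delta$. For each $k\in A$, apply (F3) with $M=\Pi_k$ to $x_k$ and to $z$, using fresh randomness each time. This gives $x_k^0$ and $z_k^0$, each with at most $\delta_km$ mismatches on average. Put $W_k=\langle x_k^0,z_k^0\rangle$ and $W=\sum_AW_k$.

Condition on $\Pi$, $z$ and all the $z_k^0$. By (F2), the $x_k$ are then independent, and each has its conditional law given $\Pi_k$. So the $x_k^0$ are independent and uniform. It follows that $\E W\hat T=0$ and $\E W^2=qm$.

Fix $k\in A$. Every function of a single sign is affine, so
\[
T=T_k+\frac\theta K\sum_j\phi_j'(0)x_{kj}+\frac\theta K\langle x_k,Y_k\rangle,
\]
where $\phi_j'$ is the right derivative, and $T_k$ and $Y_k$ depend only on $z$ and $(x_l)_{l\ne k}$. The number $Y_{kj}+\phi_j'(0)$ is a difference quotient of $\phi_j$ within $[\lambda_jz_j\pm\theta]$. Put $Y_{kj}^0=\phi_j'(\lambda_jz_{kj}^0)-\phi_j'(0)$. By \eqref{flat} and $\nu_j[-2,2]\le16$,
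\[
|Y_{kj}|\le16,\qquad|Y_{kj}-Y_{kj}^0|\le64\theta+32\,\mathrm I(z_j\ne z_{kj}^0).
\]

By (F2), given $\Pi_k$ the pair $(x_k,x_k^0)$ is independent of $(z,z_k^0,(x_l)_{l\ne k})$. The first two terms in the expression for $T$ are therefore orthogonal to $W_k$. By \eqref{nu},
\[
\E W_k\langle x_k^0,Y_k^0\rangle=\tfrac12\sum_j\{\phi_j'(\lambda_j)-\phi_j'(-\lambda_j)\}\ge m/2 .
\]
Lemma \ref{bessel}, with $M=\Pi_k$, $f=x_k^0$ and $g=z_k^0$, gives
\[
\E W_k\langle x_k,Y_k\rangle\ge m/2-64m(\theta+\sqrt{\delta_k}).
\]
Sum over $k\in A$ and take $\sqrt\delta\le1/512$. We obtain $\E W(T-\hat T)\ge\theta qm/(4K)$, and hence
\[
\E(T-\hat T)^2\ge\frac{\theta^2qm}{16K^2}\ge\frac{\theta^2m}{48K}.
\]
With \eqref{target}, this proves the second bound in \eqref{genlow}. \qed

\section{Remaining proofs}

\subsection{The examples and the lower bounds in Theorem \ref{t3}}

Write $L=4\sqrt K$. Every system in \eqref{eta} has $\sum_jh_j\le1/(2L)$ and $\sum_j\mu[u_j\pm h_j]\le\mu(0,1)$. The Cauchy--Schwarz inequality gives $\eta_K(m)\le\mu(0,1)/(2Lm^2)$.

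Suppose that $J'\ne0$ on a set of positive measure. Then there are $\gamma>0$ and a set $S\subset(\gamma,1-\gamma)$ of measure at least $\gamma$ such that $\mu[u\pm h]\ge\gamma h$ for all $u\in S$ and $h\le\gamma$. Choose successively $m$ points of $S$ at mutual distance at least $\gamma/(2m)$, and take $h_j=\gamma/(5mL)$. This shows that
\begin{equation}\label{ac}
\eta_K(m)\gtrsim K^{-1}m^{-2}\qquad(K,m\ge1).
\end{equation}
Case (2) after Theorem \ref{t2} follows. A nonconstant Lipschitz weight has $J'\ne0$ on a set of positive measure. Hence \eqref{ac} and \eqref{genlow} give both lower bounds in Theorem \ref{t3}.

In case (3), $\mu[u_j\pm h_j]>0$ implies $\mu[u_j\pm4h_j]\gtrsim h_j^D$. If this holds for all $j$, disjointness forces $h_j\lesssim m^{-1/D}$ for some $j$. Therefore $\eta_1(m)\lesssim m^{-(1+D)/D}$. Conversely, a fixed compact subinterval of $(0,1)$ of positive mass contains $m$ support points separated by $cm^{-1/D}$, since $m$ intervals of that radius cannot carry all its mass when $c$ is small. Thus $\eta_1(m)\asymp m^{-(1+D)/D}$, which gives the stated order. \qed

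\subsection{Theorem \ref{t4}}

(i) The upper bound follows from Theorem \ref{t1}, whose messages do not depend on the weight. For the lower bound write $\T=[u,u+h]$, and take $m$ as in Appendix B. Give the sites in $A$ the inputs \eqref{stair}, and give the other sites the same inputs with $x_{kj}=0$.

Let $\tau_j=u+jh/m$. The value $f_j$ of $F$ on cell $j$ lies in $[\tau_{j-1},\tau_j]$. For ES we have $\tau\xi_\tau=\int(\tau-F)_+$, and so
\[
\tau_j\xi_{\tau_j}-\tau_{j-1}\xi_{\tau_{j-1}}=\text{constant}-\frac{f_j}m=\text{constant}-\frac{h\sqrt q}{2m^2K}U_j .
\]
Lemma \ref{sum} applies to broadcast protocols. The last step of B.1 therefore gives $e_\bc^\T(b)\gtrsim K^{-1/2}b^{-2}$.

(ii) The lower bounds hold already at one level, and the one-round upper bound follows from Theorem \ref{t1}. In the two-round protocol, the only message that depends on $\tau$ is $\int J_\tau(F^\circ)F_k$. By {\bf C3}, this is a bounded holomorphic function of $\tau$ on a fixed neighbourhood of $\T$.

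Cover $\T$ by finitely many discs with real centres whose doubles lie in this neighbourhood. On each disc, send the first $\lceil\sqrt m\rceil$ scaled Taylor coefficients, with $O(\sqrt m)$ bits each. This takes $O(m)$ bits and determines the function on $\T$ within $C2^{-\sqrt m}$. For $m\ge4\log_2^2K$ this is $O(K^{-1}m^{-5/2})$. The other two error terms in A.2 are bounded uniformly in $\tau$. \qed

\subsection{Theorem \ref{t5}}

For the upper bounds, apply a protocol to local estimates $\hat F_k\in\F$. Their average $\hat F$ satisfies $|\xi(\hat F)-\xi(F)|\le\sup J\int|\hat F-F|$. In {\bf M1}, use empirical distribution functions. Then $\hat F(y)$ is unbiased, with variance at most $1/(4n)$. In {\bf M2}, use the empirical distribution of the responses with $|x_i|\le h=n^{-1/5}$. The window is symmetric and contains at least $Nh$ design points. Hence $\hat F(y)$ has bias at most $h^2/2$ and variance at most $1/(4KNh)$. The triangle inequality gives the stated bounds.

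For the lower bounds, a site that knows $F_k$ can simulate its sample, taking $F_k(\cdot|x)=F_k$ in {\bf M2}. So the minimax error is at least $e_\bullet(b)$.

Next let all sites have the same binary response law. Choose $u\in(0,1)$ such that $J$ is bounded away from zero near $u$. Compare $\mathrm P(Y=0|x)=u$ with $u+cn^{-1/2}$ in {\bf M1}, and with $u+ch^2\varphi(x/h)$ in {\bf M2}. Here $\varphi$ is a fixed smooth function supported on $[-1,1]$ with $\varphi(0)=1$, and $c$ is small. The condition $K\le N^4$ ensures that the window contains $O(nh)$ observations. In both models the Kullback--Leibler divergence of the full samples is $O(c^2)$, while the targets differ by an amount of order $n^{-1/2}$ or $n^{-2/5}$. Le Cam's two-point bound completes the proof. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Acerbi, C. (2002). Spectral measures of risk: a coherent representation of subjective risk aversion. \emph{Journal of Banking \& Finance} 26, 1505--1518.

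Alistarh, D., D. Grubic, J. Li, R. Tomioka, and M. Vojnovic (2017). QSGD: communication-efficient SGD via gradient quantization and encoding. In \emph{Advances in Neural Information Processing Systems}.

Andoni, A., C. Burns, Y. Li, S. Mahabadi, and D. P. Woodruff (2020). Streaming complexity of SVMs. In \emph{APPROX/RANDOM}.

Braverman, M., A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In \emph{STOC}.

Chakrabarti, A. and O. Regev (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. \emph{SIAM Journal on Computing} 41, 1299--1317.

Chetverikov, D., Y. Liu, and A. Tsyvinski (2022). Weighted-average quantile regression. arXiv:2203.03032.

Daouia, A., I. Gijbels, and G. Stupfler (2019). Extremiles: a new perspective on asymmetric least squares. \emph{Journal of the American Statistical Association} 114, 1366--1381.

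Gopalan, P., R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson (2025). The communication complexity of distributed estimation. Preprint.

Hadar, U., J. Liu, Y. Polyanskiy, and O. Shayevitz (2019). Communication complexity of estimating correlations. In \emph{STOC}.

Huang, Z., L. Wang, K. Yi, and Y. Liu (2011). Sampling based algorithms for quantile computation in sensor networks. In \emph{SIGMOD}.

Huang, Z. and K. Yi (2017). The communication complexity of distributed $\epsilon$-approximations. \emph{SIAM Journal on Computing} 46, 1370--1394.

Jiang, R., M. C. Jones, K. Yu, and J. Wang (2025). Average quantile regression: a new non-mean regression model and coherent risk measure. arXiv:2506.23059.

Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory} 32, 445--446.

Novak, E. and K. Petras (1994). Optimal stochastic quadrature formulas for convex functions. \emph{BIT} 34, 288--294.

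Rhee, C.-H. and P. W. Glynn (2015). Unbiased estimation with square root convergence for SDE models. \emph{Operations Research} 63, 1026--1043.

Rockafellar, R. T. and S. Uryasev (2000). Optimization of conditional value-at-risk. \emph{Journal of Risk} 2, 21--41.

Volgushev, S., S.-K. Chao, and G. Cheng (2019). Distributed inference for quantile regression processes. \emph{Annals of Statistics} 47, 1634--1662.

Woodruff, D. P., S. Xie, and S. Zhou (2026). Tight bounds for distributed norm estimation. arXiv:2612.02270.

Woodruff, D. P. and Q. Zhang (2012). Tight bounds for distributed functional monitoring. In \emph{STOC}.

Zhang, Y., J. C. Duchi, M. I. Jordan, and M. J. Wainwright (2013). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. In \emph{Advances in Neural Information Processing Systems}.

\endgroup
\end{document}
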